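# Detuning of Non-Gyroscopic Vibrational Systems Beyond the Pigeonhole Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how wide a zone around a prescribed frequency can always be freed of natural frequencies by bounded changes of the stiffnesses. We prove that for every real symmetric matrix $H$ of order $n\ge3$ there is a real diagonal $D$, $\|D\|\le1$, such that $(H+D)^{-1}$ has Frobenius norm at most $Cn/\log n$. The pigeonhole gap $1/n$ can therefore always be improved to order $\log n/n$. For complex Hermitian matrices, which correspond to gyroscopic systems, the order $1/n$ cannot be improved. If $p\ge n$ freely chosen off-diagonal couplings of a real system may also be changed, the worst-case gap is $\sqrt p/n$ up to logarithmic factors. For diagonal changes alone we do not determine the exact order; it lies between $\log n/n$ and $\sqrt{\log n/n}$.

**1.** Consider an undamped system with $n\ge3$ degrees of freedom, a real positive definite inertia matrix $A$, and stiffness matrix $B=\operatorname{diag}(u_1,\dots,u_n)$, $u_j>0$. The squares $\lambda$ of its natural frequencies are the roots of $\det(B-\lambda A)=0$.

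Glazman and Mitin [1] showed that the designs with no root in a zone $(0,\beta)$ form a convex region, and gave an algorithm for finding the nearest one. When the exciting frequency $\sqrt\beta$ lies high in the spectrum, small changes cannot reach that region. Natural frequencies must then be left on both sides of $\sqrt\beta$, and convexity is lost. We study the existence problem in this situation: how far from $\beta$ can all the roots be moved, if each stiffness may change by at most a fraction $\varepsilon<1$?

Put $H=\varepsilon^{-1}(I-\beta B^{-1/2}AB^{-1/2})$. Every real symmetric matrix arises in this way when $\varepsilon$ is small enough. Write the new stiffness matrix as $B^{1/2}(I+\varepsilon E)B^{1/2}$, where $E$ is real symmetric and $\|E\|\le1$. The numbers $1-\beta/\lambda$ are then the eigenvalues of $\varepsilon(I+\varepsilon E)^{-1/2}(H+E)(I+\varepsilon E)^{-1/2}$. Denoting the least singular value by $\sigma$, we obtain

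$$\frac{\varepsilon}{1+\varepsilon}\,\sigma(H+E)\le\min_\lambda\Big|1-\frac\beta\lambda\Big|\le\frac{\varepsilon}{1-\varepsilon}\,\sigma(H+E). \tag{1}$$

We call the maximum of $\sigma(H+E)$ over real diagonal $E$ with $\|E\|\le1$ the **detuning margin** $\gamma(H)$. A nonzero entry of $E$ above the diagonal is called a **coupling**. If up to $p$ couplings are admitted, at positions of our choice, the maximum is denoted by $\gamma(H,p)$. Here $0\le p\le n(n-1)/2$.

The open intervals of radius $1/n$ about the $n$ eigenvalues of $H$ cannot cover $[-1,1]$. Hence a scalar $E$ already gives the **pigeonhole bound**

$$\gamma(H)\ge 1/n. \tag{2}$$

We know of no earlier improvement of this order that is valid for all real symmetric $H$. Work on frequency isolation, such as [2], provides local numerical methods. Random perturbations give an inverse of norm $O(n)$, whether they are diagonal [3] or full Gaussian matrices [4]. The maximal volume principle [5, 6], used in related selection problems, bounds the individual entries of an inverse and so again gives $O(n)$.

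In this note we show that the order in (2) is sharp for complex Hermitian matrices (No. 2), while $\gamma(H)\ge c\log n/n$ for every real symmetric matrix (Nos. 2–5). For real symmetric matrices we also prove (Nos. 6, 7) that

$$\frac{c\sqrt p}{n\log n}\le\inf_H\gamma(H,p)\le\frac{C\sqrt{(n+p)\log n}}{n}. \tag{3}$$

For $p\ge n$ the two sides differ only by logarithmic factors.

The letters $c,C$ denote positive absolute constants, which may change from line to line. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The singular values are $s_1\ge s_2\ge\dots$, and $G_T$ is the principal submatrix of $G$ on an index set $T$.

**2.** Gyroscopic forces add a purely imaginary Hermitian term to $B-\beta A$. The definition of $\gamma(H)$ and the bound (2) apply equally to Hermitian $H$. In that class, (2) is asymptotically within a factor $\pi$ of the truth.

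**Theorem 1.** *For $n\ge5$, the Hermitian matrix $H_{jk}=i\operatorname{sgn}(j-k)$ has $\gamma(H)\le\tan(\pi/n)$.*

*Proof.* Let $D=\operatorname{diag}d$ with $|d_j|\le1$, and let $\lambda$ be real. Add a number $z$ to every entry of $H+D-\lambda I$. The determinant is affine in $z$, and for $z=\pm i$ the matrix is triangular. Therefore

$$\det(H+D-\lambda I)=\operatorname{Re}\prod_j(d_j-\lambda+i).$$

Put $\tau=\tan(\pi/n)<1$. As $\lambda$ runs over $[-\tau,\tau]$, the argument of the product increases by

$$\sum_j\arctan\frac{2\tau}{1+d_j^2-\tau^2}\ge n\arctan\tau=\pi.$$

So the determinant vanishes somewhere in this interval. ∎

Our main result is that no such example exists among real matrices.

**Theorem 2.** *For every real symmetric $H$ of order $n\ge3$ there is a real diagonal $D$ with $\|D\|\le1$ such that*

$$\|(H+D)^{-1}\|_F\le\frac{Cn}{\log n}.$$

*In particular, $\gamma(H)\ge c\log n/n$. Thus, for any system of No. 1 and any $\beta>0$, the stiffnesses can be changed by fractions at most $\varepsilon$ so that every root satisfies $|1-\beta/\lambda|\ge c\varepsilon\log n/n$.*

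The last assertion follows from the first by (1). We obtain $D$ from a weighted form of the maximal volume principle. The parameter $\delta$ in the next lemma will be zero until No. 6.

**Lemma 1.** *Let $H$ be real symmetric and $\delta\ge0$. Let $d\in\mathbb R^n$ be a point of global maximum of*

$$|\det(H+\operatorname{diag}d+i\delta I)|\,e^{-\|d\|^2/2},$$

*and put $D=\operatorname{diag}d$, $G=(H+D+i\delta I)^{-1}$. Then:*

*(a) $\operatorname{Re}G_{jj}=d_j$, $|d_j|\le1$, and for all $x\in\mathbb R^n$*

$$|\det(I+G\operatorname{diag}x)|\le\exp\big((d,x)+\|x\|^2/2\big). \tag{4}$$

*(b) $|\det G_T|\le5^{|T|}$ for every $T$. In particular, $|G_{jj}|\le5$ and $|G_{jk}|\le8$.*

*(c) If $\delta=0$, the matrix $K=I+(G_{jk}^2)_{j,k}$ is positive semidefinite, and $s_l(G_T)\le15|T|/l$ for all $T$ and $l$.*

*Proof.* The determinant is a nonzero polynomial in $d$, so the maximum is attained and is positive. Comparing $d+x$ with $d$ gives (4), with equality at $x=0$. The first derivatives at $x=0$ give $\operatorname{Re}G_{jj}=d_j$. The choice $x=-2d_je_j$ gives $|1-2d_j^2|\le|1-2d_jG_{jj}|\le1$, so $|d_j|\le1$.

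Let the $x_j$ be independent random signs on $T$ and zero elsewhere. Then $\det G_T$ is the mean of $\det(I+G\operatorname{diag}x)\prod_{j\in T}x_j$. By (4), $|\det G_T|\le e^{3|T|/2}\le5^{|T|}$. Since $G$ is symmetric, the cases $|T|=1,2$ give $|G_{jk}|^2\le50$.

If $\delta=0$, then $G$ is real, and

$$\log\det(I+G\operatorname{diag}x)=(d,x)-\tfrac12\sum_{j,k}G_{jk}^2x_jx_k+O(\|x\|^3).$$

Together with (4) this shows that $K\succeq0$. Finally, expansion in principal minors gives, for $\eta>0$,

$$\prod_k\big(1+\eta^2s_k(G_T)^2\big)^{1/2}=|\det(I+i\eta G_T)|\le e^{5\eta|T|}.$$

If $s_l(G_T)>0$, take $\eta=1/s_l(G_T)$. The left side is then at least $2^{l/2}$, and the bound on $s_l(G_T)$ follows. ∎

**3.** Fix $D$, $G$ and $K$ as in Lemma 1, with $\delta=0$. Write $K_{jk}=(\xi_j,\xi_k)$ with real vectors $\xi_j$. Since $K_{jj}=1+d_j^2$, we have $\|\xi_j\|\le\sqrt2$, and hence $|G_{jk}|\le\sqrt2$. For nonempty index sets $X,Y$, let $\xi_X$ be the mean of the $\xi_j$ over $X$, and put

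$$k(X,Y)=(\xi_X,\xi_Y),\qquad t(X)=\|\xi_X\|.$$

Thus $k(X,Y)$ is the mean of $K$ over $X\times Y$. If $X$ and $Y$ are disjoint, it is also the mean of $G_{jk}^2$. We have

$$|X|^{-1}\le t(X)^2\le2. \tag{5}$$

The following lemma says that $t$ can always be increased by passing to a subset that is not too small.

**Lemma 2.** *There are absolute constants $\kappa,C_0>0$ with the following property. If $t=t(S)$ and $|S|\ge e^{C_0/t}$, then some $S'\subset S$ satisfies*

$$|S'|\ge e^{-C_0/t}|S|,\qquad t(S')\ge(1+\kappa)t.$$

*Proof of Theorem 2.* Start from $\{1,\dots,n\}$ and apply Lemma 2 as long as possible. The successive values of $t$ satisfy $(1+\kappa)^jt_0\le t_j\le\sqrt2$. So the process stops at some step $J$, with a set of fewer than $e^{C_0/t_J}$ elements. Consequently

$$\log n\le C_0\sum_{j=0}^J t_j^{-1}\le C/t_0.$$

It remains to note that $\|G\|_F^2\le\sum_{j,k}K_{jk}=n^2t_0^2$. ∎

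We prove Lemma 2 by contradiction. If it fails, we shall find many disjoint sets between which $G$ is nearly equal to one nonzero constant. Changing the stiffnesses on these sets will violate (4).

Set

$$\theta=2^{-10},\qquad \kappa=\theta/12,\qquad \nu=\theta/32,\qquad r=2^{10}.$$

The constant $C_0$ is fixed in No. 5. Put $N=e^{-C_0/t}|S|\ge1$, and suppose that $t(X)\le(1+\kappa)t$ for every $X\subset S$ with $|X|\ge N$.

Let $e=\xi_S/t$ and $S_0=\{j\in S:(\xi_j,e)\ge(1-\kappa)t\}$. The numbers $(\xi_j,e)$, $j\in S$, have mean $t$ and do not exceed $\sqrt2$. Therefore

$$|S_0|\ge\kappa t|S|/2. \tag{6}$$

Let $X\subset S_0$ and $|X|\ge N$. The component of $\xi_X$ along $e$ is at least $(1-\kappa)t$, so its orthogonal component has squared length at most $4\kappa t^2$. It follows that

$$(1-6\kappa)t^2\le k(X,Y)\le(1+3\kappa)t^2\qquad(X,Y\subset S_0;\ |X|,|Y|\ge N). \tag{7}$$

**4.** By (7), the mean square of $G$ is almost the same on all large off-diagonal rectangles in $S_0$. We now raise the mean of $G$ until almost no variance remains. The halving scheme is the one used by Sudakov and Tomon [8], after Lovett [7], to find monochromatic rectangles in matrices of low rank. Lemma 1(c) replaces the rank hypothesis.

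We use Grothendieck's factorization theorem in the following form ([9], Theorem 5.3). Let $Z$ be a real matrix and $\Delta=\max\{x^TZy:\|x\|_\infty,\|y\|_\infty\le1\}$. Then there are probability vectors $a,b$ such that, for all real $x,y$,

$$|x^TZy|\le2\Delta\Big(\sum_j a_jx_j^2\Big)^{1/2}\Big(\sum_k b_ky_k^2\Big)^{1/2}. \tag{8}$$

**Lemma 3.** *Assume (7). There is an absolute constant $C_1$, independent of $C_0$, with the following property. Every $T\subset S_0$ with $|T|\ge e^{C_1/t}N$ contains disjoint sets $X,T'$, each of size at least $e^{-C_1/t}|T|$, such that for some sign $\chi$*

$$\frac1{|X|}\sum_{j\in X}(G_{jk}-\chi t)^2\le6\theta t^2\qquad\text{for every }k\in T'. \tag{9}$$

*Proof.* Let $X,Y\subset T$ be disjoint sets of size $m$, where $m$ is a power of two and $\nu m\ge N$. Let $\mu$ be the mean of $G$ on $X\times Y$, and suppose that $|\mu|<(1-\theta)t$. We first show that some $m/2\times m/2$ subrectangle has mean at least $\mu+c_1t^2$, with $c_1>0$ absolute.

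The matrix $Z=(G_{jk}-\mu)_{j\in X,k\in Y}$ has entry sum zero. By (7),

$$\|Z\|_F^2=(k(X,Y)-\mu^2)m^2\ge\theta t^2m^2.$$

Apply (8). Delete the $\nu m$ rows with the largest $a_j$ and the $\nu m$ columns with the largest $b_k$. The remaining weights are at most $1/(\nu m)$, so the remaining matrix $Z'$ satisfies

$$\|Z'\|\le 2\Delta/(\nu m).$$

By (7) and the inequality $Z_{jk}^2\le2G_{jk}^2+2t^2$, each of the two deleted strips has squared Frobenius norm at most $5\nu t^2m^2$. Hence $\|Z'\|_F^2\ge\theta t^2m^2/2$.

On the other hand, $Z'$ differs from a submatrix of $G_{X\cup Y}$ by a matrix of rank at most one. Lemma 1(c) gives $s_{l+1}(Z')\le30m/l$. Also $\|Z'\|\le3m$, since the entries have modulus at most $2\sqrt2$. Therefore

$$\|Z'\|_F^2\le\|Z'\|^2+\int_0^\infty\min\big(\|Z'\|,\,30m/l\big)^2\,dl\le63m\|Z'\|.$$

Combining these estimates gives $\Delta\ge\theta\nu t^2m^2/252$.

Let $\Sigma$ be the largest entry sum of an $m/2\times m/2$ submatrix of $Z$. Suppose that each of $x,y$ is a constant sign vector or a sign vector with sum zero. Since the four quadrants of $Z$ sum to zero, $x^TZy\le4\Sigma$. Every vector of $[-1,1]^m$ is a constant vector of this cube plus twice a vector of this cube with sum zero. The latter is a convex combination of sign vectors with sum zero. Thus $\Delta\le36\Sigma$, and the mean can be increased by $4\Sigma/m^2\ge c_1t^2$, as claimed.

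Now start with disjoint $X,Y\subset T$ whose common size is a power of two exceeding $|T|/4$. Halve them in this way until $|\mu|\ge(1-\theta)t$. This takes at most $h=\lceil2/(c_1t)\rceil$ steps. Since $t\le\sqrt2$, we can choose an absolute $C_1$ such that $\nu2^{-h-2}\ge e^{-C_1/t}$. Then $\nu m\ge e^{-C_1/t}|T|\ge N$ throughout.

Let $\chi$ be the sign of the final $\mu$. The mean of $(G_{jk}-\chi t)^2$ on the final rectangle is

$$k(X,Y)-2t|\mu|+t^2\le3\theta t^2.$$

Hence at least half of the columns $k\in Y$ satisfy (9). We take these as $T'$. ∎

**5.** We now finish the proof of Lemma 2. By (6) and $t\le\sqrt2$, an absolute $C_0$ can be chosen so that $|S_0|\ge e^{2rC_1/t}N$. Apply Lemma 3 a total of $2r$ times, first to $S_0$ and then each time to the set $T'$ just obtained. Among the resulting sets $X$ choose $r$ with the same sign $\chi$, and call them $X_1,\dots,X_r$ in order of construction.

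These sets are disjoint and have size at least $N$. By (9), the mean of $(\chi G_{jk}/t-1)^2$ on $X_a\times X_b$ is at most $6\theta$ when $a<b$. By the symmetry of $G$ the same holds when $a>b$. When $a=b$, this mean is at most $2k(X_a,X_a)/t^2+2\le5$.

Define $w_j=1/(r|X_a|)$ for $j\in X_a$, and $w_j=0$ elsewhere. Put

$$v_j=\sqrt{w_j},\qquad M_{jk}=\chi\,v_jG_{jk}v_k/t.$$

Then $v$ is a unit vector, $M$ is real symmetric, and

$$\|M-vv^T\|_F^2=\sum_{j,k}w_jw_k(\chi G_{jk}/t-1)^2\le6\theta+5/r<1/64.$$

By the Hoffman–Wielandt inequality, the eigenvalues of $M$ can be numbered so that

$$(\mu_1-1)^2+\sum_{l\ge2}\mu_l^2<1/64. \tag{10}$$

Substitute $x=-2\chi w/t$ in (4). We have $\det(I+G\operatorname{diag}x)=\det(I-2M)$. Since $d_j=G_{jj}$, we also have $(d,x)=-2\operatorname{tr}M$. By (5) and (7), $|X_a|^{-1}\le2t^2$, so $\|x\|^2/2\le4/r$. Thus (4) gives

$$\sum_l\big(\log|1-2\mu_l|+2\mu_l\big)\le4/r. \tag{11}$$

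By (10), $\mu_1\ge7/8$, so the first term is at least $\log(3/4)+7/4>1.4$. Since $\log(1-z)+z\ge-z^2$ for $|z|\le1/2$, the other terms total at least $-1/16$. This contradicts (11). Lemma 2, and with it Theorem 2, is proved. ∎

The last step shows why $H$ must be real. In a Hermitian matrix the blocks above and below the diagonal could be close to $it$ and $-it$. Then $M$ would resemble the matrix of Theorem 1 rather than a projection of rank one.

**6.** We turn to detuning with couplings. It is enough to couple a small group of coordinates to one another.

**Theorem 3.** *Let $H$ be real symmetric of order $n\ge3$, and let $1\le m\le n$. There are a real diagonal $D$ and a real symmetric $F$, supported on a principal block of order at most $m$, such that $\|D\|,\|F\|\le1$ and*

$$\sigma(H+D+F)\ge\frac{cm}{n\log n}.$$

Apply this to $2H$ with $m=\lceil\sqrt p\,\rceil$, and take $E=(D+F)/2$. Since $m(m-1)/2\le p$ for $p\ge1$, the left inequality in (3) follows.

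In the proof we first attach dampers to a random set of coordinates, and then replace them by elastic couplings. We use the matrix Chernoff inequalities ([10], Section 5.1). If $Y$ is a sum of independent positive semidefinite matrices of order $n$, each of norm at most $b$, then

$$\mathbb E\|Y\|\le2\|\mathbb EY\|+b\log n. \tag{12}$$

If in addition $\mathbb EY=I$, then

$$\mathbb P\{\lambda_{\min}(Y)\le1/2\}\le ne^{-1/(8b)}. \tag{13}$$

The estimate of a random principal submatrix below follows the scheme of [11, 12].

*Proof.* Put

$$y=\frac1{80\log n},\qquad q=\frac m{5n},\qquad\delta=qy.$$

Take $D$ and $G$ from Lemma 1 with this $\delta$, and write $H_1=H+D$. Then $\|G\|\le1/\delta$ and $\|Ge_j\|^2=-\operatorname{Im}G_{jj}/\delta\le5/\delta$.

1°. *Choice of the coordinates.* Let $P$ be the coordinate projection onto a random set $S$ that contains each index independently with probability $q$. Let $P'$ be an independent copy.

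The matrix $Y=G^*(H_1^2+\delta yP)G$ has mean $I$. Its random summands have norm at most $5y$, and its deterministic part can be split into equally small pieces. By (13), $Y\succeq I/2$ with probability at least $1-1/n$. In that case

$$\delta^2\|v\|^2\le2\|H_1v\|^2+2\delta y\|Pv\|^2\qquad(v\in\mathbb C^n). \tag{14}$$

Apply (12) to $G^*PG$ and then to its diagonal part, whose summands have norm at most $64$ by Lemma 1(b). This gives

$$\mathbb E\|PG\|^2\le\frac3{y\delta},\qquad\mathbb E\max_k\|PGe_k\|^2\le\frac{11}y.$$

Applying (12) to $PGP'G^*P$, conditionally on $P$, we obtain

$$\mathbb E\|PGP'\|^2\le\frac{6q}{y\delta}+\frac{11\log n}y\le\frac7{y^2}.$$

The off-diagonal part of $G$ is the mean of $4\Pi G(I-\Pi)$ over all coordinate projections $\Pi$. For fixed $\Pi$, the matrices $\Pi PGP(I-\Pi)$ and $\Pi PGP'(I-\Pi)$ have the same distribution. Hence

$$\mathbb E\|PGP\|\le5+4\,\mathbb E\|PGP'\|\le13/y.$$

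Since $1/n+3/5<1$, Markov's inequality provides a set $S$ for which (14) holds and

$$|S|\le m,\qquad\|GP\|^2=\|PG\|^2\le\frac{15}{y\delta},\qquad\|PGP\|\le\frac{65}y. \tag{15}$$

2°. *The damped system.* For $v\in\mathbb C^n$, put $f=(H_1+iyP)v$ and $a=\delta\|f\|\|v\|$. The imaginary part of $v^*f$ gives $\delta y\|Pv\|^2\le a$.

Write $v=v_1+v_2$, where $v_2=-iyGPv$. Then $H_1v_1=f+i\delta v_2$. By (15),

$$\delta^2\|v_2\|^2\le15a,\qquad\|Pv_1\|\le66\|Pv\|.$$

Applying (14) to $v_1$, we get $\delta\|v\|\le C(\|f\|+\sqrt a)$, and hence $\delta\|v\|\le C\|f\|$. So $R=(H_1+iyP)^{-1}$ exists and $\|R\|\le C/\delta$.

3°. *Replacement of the dampers.* The matrix $R$ is symmetric, and $R^*-R=2iyR^*PR$. It follows that

$$y\|RP\|^2=y\|PR\|^2\le\|R\|,$$

and that $U=I-2iyR_S$ is unitary. Since $U$ is also symmetric, its real and imaginary parts commute, so it has a real orthonormal eigenbasis.

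On each vector of this basis let $F$ act as $y$ or as $-y$, and put $V=F-iyI$ on $\mathbb C^S$. If $\zeta$ is the corresponding eigenvalue of $U$, then $I+VR_S$ has the eigenvalue

$$\frac{1+\zeta}2\pm\frac{1-\zeta}{2i}.$$

The squared moduli of these two numbers add up to $2$. We may therefore choose the signs so that $\|(I+VR_S)^{-1}\|\le1$. Extend the matrices on $S$ by zero. Then

$$(H_1+F)^{-1}=R-RP\,(I+VR_S)^{-1}V\,PR.$$

Since $\|V\|\le\sqrt2\,y$, the norm of the right side is at most $(1+\sqrt2)\|R\|\le C/\delta$. ∎

**7.** It remains to show that the exponent $1/2$ of $p$ in (3) cannot be improved.

**Theorem 4.** *For every $n\ge3$ and $0\le p\le n(n-1)/2$ there is a real symmetric $H$ with $\gamma(H,p)\le C\sqrt{(n+p)\log n}/n$.*

*Proof.* Put $\alpha=C_2\sqrt{(n+p)\log n}/n$, where $C_2\ge1$ is a large absolute constant. We may assume that $\alpha\le1/2$, since otherwise $H=0$ suffices.

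Let $V=V_1+iV_2$ be a Haar-distributed unitary matrix, with $V_1,V_2$ real. Almost surely $V_1$ is invertible. The matrix $H=V_2V_1^{-1}$ is symmetric, because $V_1^TV_2=V_2^TV_1$.

Fix a real symmetric $E$ with $\|E\|\le1$. The matrix $W=(I+E^2)^{-1/2}(I+iE)V$ is again Haar distributed. Hence $U=W^TW$ belongs to Dyson's circular orthogonal ensemble [13]: its eigenvalues $z_j=e^{i\varphi_j}$ have joint density proportional to $\prod_{j<k}|z_j-z_k|$.

Let $W_2$ be the entrywise imaginary part of $W$. Then $4W_2^TW_2=2I-U-U^*$, so the singular values of $W_2$ are $|\sin(\varphi_j/2)|$. Also

$$(H+E)V_1=V_2+EV_1=(I+E^2)^{1/2}W_2.$$

If some $|\varphi_j|\le\alpha$, there is therefore a real unit vector $x$ with $\|(V_2+EV_1)x\|\le\alpha$. From $1=\|Vx\|\le2\|V_1x\|+\alpha$ we get $\|V_1x\|\ge1/4$. Thus $\sigma(H+E)\le4\alpha$.

We now bound the probability that no $\varphi_j$ lies in $[-\alpha,\alpha]$. Put $T_l=\sum_jz_j^l$. The function $f(\varphi)=\max(0,1-|\varphi|/\alpha)$ has Fourier coefficients satisfying

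$$f_0=\frac\alpha{2\pi},\qquad0\le f_l\le\min\Big(\frac\alpha{2\pi},\frac2{\pi\alpha l^2}\Big),\qquad\sum_{l\ge1}lf_l^2\le C.$$

On the event in question $\sum_jf(\varphi_j)=0$, so $nf_0\le2\sum_{l\ge1}f_l|T_l|$. Since $\alpha\ge1/n$, the terms with $l>L=16n^2$ contribute at most $nf_0/2$ to the right side. The Cauchy–Schwarz inequality now gives

$$\sum_{l\le L}|T_l|^2/l\ge cn^2\alpha^2.$$

Let $\rho=1-1/(2L)$, so that $\rho^l\ge1/2$ for $l\le L$. Using $\rho|z_j-z_k|^2\le|z_j-\rho z_k|^2$ and the series for the logarithm, we find

$$\sum_{j\ne k}\log|z_j-z_k|\le-\sum_{l\ge1}\frac{\rho^l|T_l|^2}l+n\log\frac1{1-\rho}+\frac{n^2}2\log\frac1\rho\le Cn\log n-cn^2\alpha^2.$$

By Jensen's inequality, the mean of $\prod_{j<k}|z_j-z_k|$ over independent uniform points of the circle is at least $1$. Therefore

$$\mathbb P\{\sigma(H+E)>4\alpha\}\le\exp(Cn\log n-cn^2\alpha^2). \tag{16}$$

The positions of $p$ couplings can be chosen in at most $n^{2p}$ ways. For each choice, the admissible $E$ form the unit ball of a normed space of dimension $n+p$. This ball has a $1/n$-net of at most $(3n)^{n+p}$ points. For large $C_2$, the sum of the bounds (16) over all these points is less than $1$. Hence some $H$ satisfies $\sigma(H+E)\le4\alpha+1/n\le5\alpha$ for every admissible $E$. ∎

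For the original problem, in which only the $n$ stiffnesses vary, Theorems 2 and 4 give

$$\frac{c\log n}n\le\inf_H\gamma(H)\le C\sqrt{\frac{\log n}n},$$

where the infimum is over real symmetric matrices. We have not closed this gap; in particular, we have not proved a lower bound of the form $n^{-1+c}$. The constant in Theorem 2 has not been optimized, and we do not claim that the maximum in Lemma 1 can be computed efficiently.

## REFERENCES CITED

1. I. M. Glazman, V. N. Mitin, *Detuning of vibrational systems as a problem of convex programming*, DAN, **169**, No. 5 (1966).
2. J. Moro, J. C. Egaña, *Directional algorithms for the frequency isolation problem in undamped vibrational systems*, Mech. Syst. Signal Process., **75**, 11 (2016).
3. F. Wegner, *Bounds on the density of states in disordered systems*, Z. Phys. B, **44**, 9 (1981).
4. M. Aizenman, R. Peled, J. Schenker, M. Shamis, S. Sodin, *Matrix regularizing effects of Gaussian perturbations*, arXiv:1509.01799.
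5. S. A. Goreinov, E. E. Tyrtyshnikov, N. L. Zamarashkin, *A theory of pseudoskeleton approximations*, Linear Algebra Appl., **261**, 1 (1997).
6. V. Mehrmann, F. Poloni, *Doubling algorithms with permuted Lagrangian graph bases*, SIAM J. Matrix Anal. Appl., **33**, 780 (2012).
7. S. Lovett, *Communication is bounded by root of rank*, J. ACM, **63**, No. 1 (2016).
8. B. Sudakov, I. Tomon, *Matrix discrepancy and the log-rank conjecture*, arXiv:2311.18524.
9. J. A. Tropp, *Column subset selection, matrix factorization, and eigenvalue optimization*, arXiv:0806.4404.
10. J. A. Tropp, *An introduction to matrix concentration inequalities*, Found. Trends Mach. Learn., **8**, 1 (2015).
11. J. A. Tropp, *Norms of random submatrices and sparse approximation*, C. R. Acad. Sci. Paris, Ser. I, **346**, 1271 (2008).
12. S. Chrétien, S. Darses, *Invertibility of random submatrices via tail-decoupling and a matrix Chernoff inequality*, arXiv:1103.3063.
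13. F. J. Dyson, *Statistical theory of the energy levels of complex systems. I*, J. Math. Phys., **3**, 140 (1962).
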